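# Fairness Meets Incentives: The Exact Price of Equalized Odds When the Firm Can Bias Its Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints are often checked on data supplied by the firm that has to obey them. Liao and Naghizadeh observed that, under some constraints, a firm can earn more when its data is biased. We ask whether a better rule can remove this incentive, and at what cost. For Equalized Odds we solve the problem exactly. Among all rules that equalize odds and never let the firm gain from labeling or measurement errors, we find one that is optimal on every population simultaneously. We determine its payoff for any number of groups, any feature densities and any error costs, with a closed form when qualification rates are equal.

The cost is severe even when fairness itself is free. With two identical groups and a large noise-to-signal ratio $r$, the firm keeps exactly a fraction $(1+r)^{-(1+\omega r)/2}$ of its payoff, where $\omega\in(0,1)$ measures the imbalance between the two kinds of error. An exponential loss persists when only labels can be corrupted. In contrast, for a fixed number of groups, Demographic Parity and True or False Positive Rate Parity lose at most a polynomial factor.

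## 1 Introduction

Lenders, employers and insurers are increasingly asked to show that their algorithms treat demographic groups alike. A prominent standard is Equalized Odds (EO), which requires equal true and false positive rates across groups. Part of its appeal is an argument about incentives. An EO classifier can do no better than it does on the least predictable group, so the firm has a reason to improve its predictions for that group (Hardt, Price, and Srebro 2016).

Error rates, however, are computed from data, and the data may be biased. Liao and Naghizadeh (2023) study a firm that trains a fair classifier on data with labeling or measurement errors and deploys it on the true population. They suggest that fairness constraints encourage debiasing, because the constraints tie the groups' decisions together. Yet their Proposition 1 also shows that under False Positive Rate Parity, biased labels can *raise* the firm's true payoff. Such a firm has a reason to leave the bias in place, or to create it.

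*This paper determines the best way to equalize odds without rewarding biased data.* We optimize over all maps from data to decision policies, so our upper bounds cover every training method and every correction for bias.

**Overview of findings and contributions.** Call a rule *incentive compatible* (IC) if the firm never earns more by giving it biased data.

*(1) Threshold policies cannot be IC.* If the firm can mismeasure features, an IC rule can use thresholds only where the fairness criterion costs nothing (Proposition 1).

*(2) Labeling errors alone make EO exponentially costly.* This holds for label flips that preserve both the feature distribution and the label frequencies. Relaxing fairness or incentives recovers little more than the slack allowed (Theorem 1).

*(3) The optimal rule.* Our main result identifies an IC rule satisfying EO that earns at least as much as every other such rule, on every population (Theorem 2). We compute its payoff in closed form for equal qualification rates (Theorem 3).

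*(4) A separation between criteria.* For a fixed number of groups, criteria that equalize a single rate can be made IC at polynomial cost (Proposition 2). EO in general cannot (Corollary 1).

**Related work.** Most work on fair learning from biased data takes the bias as given, and asks whether fairness or accuracy can be assessed or recovered (Blum and Stangl 2020; Fogliato, Chouldechova, and G'Sell 2020; Wang, Liu, and Levy 2021; Sharma and Deshpande 2024). We use the payoffs and the evaluation protocol of Liao and Naghizadeh (2023), but let the firm choose the bias.

Closest in motivation is work on evading audits. Fukuchi, Hara, and Maehara (2020) and Lafargue et al. (2025) construct biased datasets that make an unfair model look fair. Yan and Zhang (2022), Garcia Bourrée et al. (2025) and Verma, Manisha, and Gujar (2026) study how far an auditor can limit manipulation. These works concern what can be detected or certified, whereas we make manipulation unprofitable. Fu et al. (2022) show that a fixed parity constraint can weaken a firm's incentive to learn. To our knowledge, the optimal IC rule has not been determined before.

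Several ideas come from mechanism design. The reduction to IC rules is the revelation principle of Green and Laffont (1986). Accumulating incentive constraints along chains goes back to Rochet (1987). Hartline and Roughgarden (2008) and Cole, Gkatzelis, and Goel (2013) discard utility in place of charging payments. Our optimal policies have the form of the predictors that Hardt, Price, and Srebro (2016) derive from a binary classifier, with different probabilities.

## 2 Problem Setting

**The agents.** There are $k\ge2$ groups. Group $g$ has population share $n_g>0$ and qualification rate $\alpha_g\in(0,1)$, both fixed and known. Its agents with label $y\in\{0,1\}$ have a feature $x\in\mathbb R$ with density $f_g^y$. A *population* $f=(f_g^0,f_g^1)_g$ is any such collection of densities. Write $\gamma_g(x)=\mathbb P(Y=1\mid X=x,G=g)$.

**The firm.** A policy $\pi=(\pi_g)_g$ accepts an agent with probability $\pi_g(x)$. Its *operating point* in group $g$ is the pair $(F_g,T_g)$ of false and true positive rates. The attainable points form the group's *ROC region*, which is compact and convex.

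Accepting a qualified agent earns $u_+>0$ and accepting an unqualified one costs $u_->0$, where $u_++u_-=1$. The payoff is
$$U_f(\pi)=\sum_g n_g(p_gT_g-q_gF_g),\qquad p_g=\alpha_gu_+,\quad q_g=(1-\alpha_g)u_-.$$
The *risk* of a point in group $g$ is $p_g(1-T_g)+q_gF_g$. Its minimum over the ROC region is the Bayes risk $e_g(f)\le\min(p_g,q_g)$. The Maximum Utility (MU) policy $\pi_g^{\rm MU}=\mathbf 1(p_gf_g^1>q_gf_g^0)$ attains it and earns $p_g-e_g(f)$ per agent.

Let $P=\sum_gn_gp_g$ and $Q=\sum_gn_gq_g$. We assume $P\le Q$, so that payoffs measure the gain over the best constant policy, which rejects everyone. The case $P>Q$ reduces to this one by exchanging the two labels and the two decisions.

Demographic Parity (DP) equalizes the selection rates $\alpha_gT_g+(1-\alpha_g)F_g$. TPR parity equalizes the $T_g$, FPR parity equalizes the $F_g$, and EO requires both.

**Dataset biases.** The data describes a population $\hat f$ that may differ from $f$ in two ways.

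1. *Labeling errors.* In each group, labels $0$ and $1$ are flipped, independently of $x$, with probabilities that sum to less than one. The errors are *rate-preserving* if they amount to redrawing a random fraction of the labels from $\mathrm{Bernoulli}(\alpha_g)$.
2. *Feature measurement errors.* In each group, $x$ passes through a Markov kernel that does not depend on the label. If this produces the population $\hat f$, we write $f\succeq\hat f$.

Neither can enlarge an ROC region. A policy can simulate a kernel, and label flips move $(F,T)$ into the triangle with vertices $(F,F),(F,T),(T,T)$. Both are therefore *degradations*, by which we mean changes with $e_g(\hat f)\ge e_g(f)$ for all $g$. Risks are always computed with the true weights $p_g,q_g$.

**Rules and incentives.** A *rule* $R$ maps each population to a policy. Its payoff is $V_R(f)=U_f(R(f))$. It satisfies a fairness criterion if $R(f)$ satisfies that criterion on $f$, for every $f$. It is *IC against* a family of biases if
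$$U_f(R(\hat f))\le V_R(f)\tag{1}$$
whenever a bias in the family turns $f$ into $\hat f$.

This also covers regulations that leave the firm a choice. Suppose each dataset determines a set of permitted policies, and a firm that knows $f$ picks the best bias and permitted policy. Call that policy $R(f)$. If the family is closed under composition, every option available at $\hat f$ is available at $f$, so $R$ is IC. Our upper bounds thus apply to any such regulation that always results in EO on the true population.

## 3 Analytical Results

All proofs are in Appendix B. We first show that the usual way of enforcing fairness is not available.

**Proposition 1.** *Let $R$ be IC against measurement errors and satisfy a criterion that depends only on operating points. If $R(f)$ uses a finite threshold in every group, then the supremum of $U_f$ over fair policies equals the MU payoff.*

### 3.1 Impacts of Labeling Biases

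Suppose group $b$ is hard to predict. EO then forces the firm to discard information about the other groups. By corrupting their labels, the firm can make it appear that this information is already gone. To remove the temptation, a rule must pay the firm less whenever those groups look noisier, and these reductions compound.

**Theorem 1.** *Let $f$ be a population and $b$ a group with $f_b^1\le Lf_b^0$ for some $L>Q/P$. Suppose that for some $\lambda\in(0,1)$,*
$$(1-\lambda)\alpha_g\le\gamma_g(x)\le(1-\lambda)\alpha_g+\lambda\qquad\text{for all }x\text{ and all }g\ne b.$$
*Let $G$ be the maximum of $PT-QF$ over the ROC region of $b$, and put*
$$\nu=\frac{L-1}{PL-Q}\sum_{g\ne b}n_g\alpha_g(1-\alpha_g).$$
*Suppose $R$ always equalizes true and false positive rates to within $\delta$, and satisfies (1) to within $\eta$ for rate-preserving labeling errors. Then*
$$V_R(f)\le\eta+2\delta+2^{-\lfloor\nu\ln(1/\lambda)\rfloor}\,G.$$

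For identical groups, $G$ is the MU payoff. As an example, take two identical groups of equal size and $u_+=u_-$. Let one fifth of the agents have $\gamma=\frac12+\varepsilon$ and the rest have $\gamma=\frac3{16}-\frac\varepsilon4$, where $0<\varepsilon\le0.02$. The MU policy satisfies EO and earns $\varepsilon/5$. Theorem 1 applies with $\ln(1/\lambda)=1$ and $\nu\ge1/(8\varepsilon)$. An IC rule satisfying EO therefore keeps at most a fraction $2^{-\lfloor1/(8\varepsilon)\rfloor}$ of this payoff.

DP behaves differently. Labeling errors do not change its feasible set (Liao and Naghizadeh 2023), so the best DP policy is already IC against rate-preserving errors. In the example it loses nothing.

### 3.2 Impacts of Feature Measurement Errors

Once measurement errors are also allowed, the problem has an exact solution. Let
$$\Omega=\{e\in\mathbb R^k:\ 0\le e_g<\min(p_g,\ q_gP/Q)\ \text{ for all }g\}.$$
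A *profile* $z=(F_g,T_g)_g$ is a list of points of $[0,1]^2$ whose vector of risks $e(z)$ lies in $\Omega$. With $J_g=T_g-F_g$, define
$$\varphi(z)=\max_g\frac{F_g}{J_g},\qquad\chi(z)=\max_g\frac{1-T_g}{J_g},\qquad D(z)=P-(Q-P)\varphi(z).$$
Both $J_g$ and $D(z)$ are positive (Appendix B.3). For $e\le e(z)$ coordinatewise, define
$$B(z)=\frac{1+\varphi(z)+\chi(z)}{D(z)},\qquad M(e,z)=1+\sum_g\frac{n_g\,(e_g(z)-e_g)}{J_g\,D(z)}.$$
Informally, $1/B(z)$ is the most that an EO policy can earn by randomizing a classifier with operating points $z$. The factor $M(e,z)$ is the gain from obtaining such a policy when the true Bayes risks are $e$. For $e\in\Omega$, let
$$W(e)=\sup\ B(z^0)\prod_{t=1}^N M\big(e(z^{t-1}),z^t\big),\tag{2}$$
where the supremum is over all finite *chains* of profiles with $e(z^0)\le\dots\le e(z^N)\le e$ and $N\ge0$.

Define a rule $R^*$ as follows. If $e(f)\notin\Omega$, reject everyone. Otherwise, let $z$ be the profile of the MU policy and use
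$$\pi_g(x)=\frac{1}{W(e(f))\,D(z)}\left(\varphi(z)+\frac{\pi^{\rm MU}_g(x)-F_g}{J_g}\right).\tag{3}$$

**Theorem 2 (The optimal rule).** *Let $V^*(e)=1/W(e)>0$ on $\Omega$, and $V^*(e)=0$ elsewhere.*

*(i) Every EO rule that is IC against measurement errors has $V_R(f)\le V^*(e(f))$ for every population $f$.*

*(ii) The rule $R^*$ satisfies EO, earns $V^*(e(f))$ on every $f$, and is IC against all degradations.*

The optimal payoff thus depends on the feature densities only through $k$ numbers. Resisting measurement errors is exactly as costly as resisting all degradations, including any feature-dependent labeling errors that do not lower a Bayes risk.

We now solve (2) for equal qualification rates. Write $p_g=p$ and $q_g=q$, and set
$$\omega=1-\frac pq\in[0,1),\qquad r_g=\frac{e_g}{p-e_g},\qquad\Phi(\nu,r)=\max\{1+\nu r,\ (1+r)^\nu\}.$$
The *noise-to-signal ratio* $r_g$ is the payoff lost to prediction errors divided by the MU payoff $p/(1+r_g)$.

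**Theorem 3 (Closed form).** *If all qualification rates are equal and all $e_g<p$, then*
$$\frac{p}{V^*(e)}=\max_{(g_1,\dots,g_k)}\ \prod_{t=1}^k\Phi(\nu_t,r_{g_t}),\tag{4}$$
*where the maximum is over orderings of the groups, $\nu_1=1$, and*
$$\nu_2=\max\Big\{n_{g_2},\frac1{1+r_{g_1}}\Big\}(1+\omega r_{g_1}),\qquad\nu_t=n_{g_t}\Big(1+\omega\max_{s<t}r_{g_s}\Big)\quad(t\ge3).$$

For identical groups the MU policy already satisfies EO, so the whole loss is due to incentives. Substituting in (4) gives the following.

**Corollary 1.** *Consider $k$ identical groups of equal size with ratio $r$. The fraction of the MU payoff kept by the optimal rule*

*(i) equals $(1+r)^{-(1+\omega r)/2}$ if $k=2$ and $\omega r\ge1$;*

*(ii) tends to $\dfrac{1+r}{1+2r+\omega r^2}\exp(-r-\omega r^2)$ as $k\to\infty$.*

For fixed $k$, losses of this order do not occur when only one rate is equalized.

**Proposition 2.** *For each of DP, TPR parity and FPR parity, and for arbitrary qualification rates, there is a rule that satisfies the criterion, is IC against all degradations, and earns*
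$$\Big(\min_gn_gp_g\Big)\prod_g\Big(1-\frac{e_g(f)}{p_g}\Big).$$

For two identical groups of equal size, this is a fraction $1/(2+2r)$ of the MU payoff.

## 4 Numerical Illustration

We evaluate (4) on the synthetic scores of Liao and Naghizadeh (2023). These are Gaussian with means $70$ and $50$ and standard deviation $10$, and $u_-/u_+=10$. We take identical groups of equal size. The table gives the rounded share of the MU payoff that the optimal rule keeps.

| Qualification rate | $r$ | Two groups | $k\to\infty$ |
|---|---|---|---|
| 0.8 | 0.9 | 0.58 | 0.14 |
| 0.5 | 2.5 | 0.13 | $7\times10^{-5}$ |
| 0.3 | 5.0 | 0.005 | below $10^{-13}$ |

With trusted data, every one of these shares would be $1$.

## 5 Conclusion

EO rewards a firm for making its least predictable group more predictable. It can also reward the firm for making its other groups *look* less predictable. We have found the least costly way to remove this second incentive. On noisy prediction problems, even that rule can discard nearly all the value of the data. A regulator who wants EO on such problems needs tools outside this model, such as independently collected data or monetary transfers.

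# Appendix

## A Discussion, Limitations, and Future Work

**Strict incentives.** The rule $R^*$ may leave the firm indifferent to a bias. Multiplying (3) by $\exp(-\varepsilon\sum_ge_g(f))$ preserves EO and IC, at arbitrarily small cost. On $\Omega$, it makes every degradation that raises some Bayes risk strictly unprofitable.

**What the regulator knows.** Knowledge of the true $\alpha_g$ is needed only to resist labeling errors that change label frequencies. Our upper bounds use biases that preserve them. Measurement errors could often be exposed by comparing training features with deployment features. The biases in Theorem 1 pass that comparison.

**Limitations.** We work with distributions and ignore sampling error. Rules must be fair and IC on all populations, and restricting to a parametric family could lower the price. For unequal qualification rates, the exact answer is the variational formula (2), for which we give no closed form. We do not claim that Theorem 1 or Proposition 2 is tight.

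## B Proofs for Section 3

### B.1 Proof of Proposition 1

Call $f$ and $f'$ *equivalent* if $f\succeq f'\succeq f$. Equivalent populations have the same ROC regions and Bayes risks. For a fixed rule $R$, let $\bar V(f)$ be the supremum of $V_R$ over populations equivalent to $f$.

Given a policy, let $\ell_g$ and $\ell_g+\kappa_g$ be the essential infimum and supremum of $\pi_g$ under Lebesgue measure. Then $\pi_g=\ell_g+\kappa_gh_g$ almost everywhere, with $0\le h_g\le1$. Define
$$\bar U_e(\pi)=\sum_gn_g\big[\ell_g(p_g-q_g)+\kappa_g(p_g-e_g)\big].$$
If $\xi_g\ge0$ is the risk of $h_g$ on $f$ minus $e_g(f)$, then
$$\bar U_{e(f)}(\pi)-U_f(\pi)=\sum_gn_g\kappa_g\xi_g\ge0.\tag{5}$$

**Lemma 1.** *Let $R$ be IC against measurement errors, let $f\succeq\hat f$, and let $\pi=R(\hat f)$. Then*
$$\bar V(f)\ \ge\ \bar U_{e(f)}(\pi)\ \ge\ V_R(\hat f)+\sum_gn_g\kappa_g\big(e_g(\hat f)-e_g(f)\big).\tag{6}$$

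*Proof.* The second inequality follows from (5) applied to $\hat f$. For the first, we recode the features of $f$ so that each $h_g$ nearly makes the MU decision. Groups with $\kappa_g=0$ need no recoding.

Fix any other group and $\varepsilon\in(0,\frac12)$. Choose bounded Borel sets $H_1\subseteq\{h_g>1-\varepsilon\}$ and $H_0\subseteq\{h_g<\varepsilon\}$ of positive measure. Let $C_i$ be the distribution function of the uniform law on $H_i$, let $C_i^{-1}$ be its quantile function, and let $\Lambda$ be the logistic distribution function. The map $C_i^{-1}\circ\Lambda$ sends the logistic law to the uniform law on $H_i$. Hence it sends every law with a density to a law with a density concentrated on $H_i$. It has the left inverse $\Lambda^{-1}\circ C_i$.

Recode $x$ as $x'=C_i^{-1}(\Lambda(x))$, where $i=\pi_g^{\rm MU}(x)$ is the MU decision for $f$. Since $H_0$ and $H_1$ are disjoint, $x$ can almost surely be recovered from $x'$. The recoded population $f'$ is therefore equivalent to $f$, and $f'\succeq\hat f$.

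Almost surely $|h_g(x')-\pi_g^{\rm MU}(x)|\le\varepsilon$, and $P+Q\le1$. So (1) gives
$$\bar V(f)\ge V_R(f')\ge U_{f'}(\pi)\ge\bar U_{e(f)}(\pi)-\varepsilon.$$
Let $\varepsilon\to0$. ∎

To prove Proposition 1, take $\hat f=f$. Thresholds have $\ell_g=0$ and $\kappa_g=1$, so by (6), $\bar V(f)$ is at least the MU payoff. Equivalent populations have the same ROC regions, so $\bar V(f)$ is at most the supremum of fair payoffs on $f$. ∎

### B.2 Proof of Theorem 1

Write $J_g=T_g-F_g$, and let $s_g$ be the selection rate. Direct expansion gives
$$p_gT_g-q_gF_g=(\alpha_g-u_-)s_g+\alpha_g(1-\alpha_g)J_g,\qquad\alpha_g(1-\alpha_g)J_g=\mathbb E[(\gamma_g-\alpha_g)\pi_g\mid g].\tag{7}$$

Let $N=\lfloor\nu\ln(1/\lambda)\rfloor$. For $0\le t\le N$, define $f^{(t)}$ by keeping group $b$ and all marginal feature densities fixed, and replacing each other $\gamma_g$ by
$$\alpha_g+(1+1/\nu)^t(\gamma_g-\alpha_g).$$
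This function has mean $\alpha_g$. It takes values in $[0,1]$ because $(1+1/\nu)^N\le1/\lambda$. Each $f^{(t)}$ arises from $f^{(t+1)}$ by rate-preserving labeling errors.

Put $V_t=V_R(f^{(t)})$ and $D_b=(PL-Q)/(L-1)$, so that $0<D_b\le P\le\frac12$. Consider the policy $R(f^{(t)})$ on $f^{(t)}$. From $T_b\le LF_b$ we get $F_b\ge J_b/(L-1)$. Approximate EO then gives
$$V_t\le PT_b-QF_b+\delta=PJ_b-(Q-P)F_b+\delta\le D_bJ_b+\delta.\tag{8}$$
Hence $J_g\ge J_b-2\delta\ge(V_t-2\delta)/D_b$ for every $g$.

Now deploy the same policy on $f^{(t+1)}$. The selection rates are unchanged, and by (7), $J_g$ is multiplied by $1+1/\nu$ for each $g\ne b$. Approximate IC gives
$$V_{t+1}+\eta\ \ge\ V_t+\frac1\nu\sum_{g\ne b}n_g\alpha_g(1-\alpha_g)J_g\ \ge\ 2V_t-2\delta.$$
Thus $V_{t+1}-\eta-2\delta\ge2(V_t-\eta-2\delta)$. The first inequality in (8) gives $V_N\le G+\delta$. Therefore $V_0-\eta-2\delta\le2^{-N}G$. ∎

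### B.3 Proof of Theorem 2

**Preliminaries.** For a profile $z$ with risks $e_g$, the identity $1=J_g+F_g+(1-T_g)$ gives
$$e_gJ_g=(q_g-e_g)F_g+(p_g-e_g)(1-T_g).$$
Since $e_g<\min(p_g,q_g)$, we obtain $J_g>0$ (with $J_g=1$ if $e_g=0$) and
$$\frac{F_g}{J_g}\le\frac{e_g}{q_g-e_g},\qquad\frac{1-T_g}{J_g}\le\frac{e_g}{p_g-e_g}.\tag{9}$$
The first bound is attained at the *top point* $(e_g/q_g,\,1)$, and the second at the *left point* $(0,\,1-e_g/p_g)$. The first bound and $Qe_g<Pq_g$ imply $D(z)>0$.

For $e\in\Omega$, the profiles with $e(z)\le e$ form a compact set. On it, $B$ and all $1/(J_gD)$ are bounded by a constant $C$. The risk increments along a chain telescope, so $W(e)\le C\exp(C\sum_gn_ge_g)<\infty$.

**Part (i).** Let $R$ be an EO rule that is IC against measurement errors. Say that a population is *pointed at* $z$ if, for each $g$, the point $z_g$ is the unique minimizer of risk in that group's ROC region.

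**Lemma 2.** *If $\hat f$ is pointed at a profile $z$, then $\bar V(\hat f)\le1/B(z)$. Moreover, $\bar V(f)\ge M(e(f),z)\,\bar V(\hat f)$ for every $f\succeq\hat f$.*

*Proof.* Put $v=\bar V(\hat f)$. Choose populations $f^{(m)}$ equivalent to $\hat f$ with $V_R(f^{(m)})\to v$. Write the policy $R(f^{(m)})$ in group $g$ as $\ell_g^m+\kappa_g^mh_g^m$. Pass to a subsequence along which $\ell_g^m\to\ell_g$, $\kappa_g^m\to\kappa_g$, and the operating point of each $h_g^m$ on $f^{(m)}$ converges.

Lemma 1 gives $v\ge\bar U_{e(z)}(R(f^{(m)}))$. By (5), it follows that $\kappa_g^m\xi_g^m\to0$, where $\xi_g^m$ is the excess risk of $h_g^m$. So if $\kappa_g>0$, the operating point of $h_g^m$ tends to the unique minimizer $z_g$. The common operating point of the EO policies therefore tends to a point $(F,T)$ with
$$F=\ell_g+\kappa_gF_g,\qquad T=\ell_g+\kappa_gT_g\qquad\text{for every }g.$$
These equations also hold when $\kappa_g=0$.

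Put $J=T-F$, so that $\kappa_g=J/J_g$ and $J\ge0$. From $\ell_g\ge0$ we get $F\ge J\varphi(z)$. From $\ell_g+\kappa_g\le1$ we get $1-T\ge J\chi(z)$. Hence
$$J\,(1+\varphi(z)+\chi(z))\le1,\qquad v=PJ-(Q-P)F\le JD(z),$$
which proves the first claim. For the second, apply (6) to $f\succeq f^{(m)}$, take the limit, and use $\kappa_g\ge v/(J_gD(z))$. ∎

We use Blackwell's (1953) theorem for dichotomies. It states that if the ROC region of one pair of distributions on $\mathbb R$ contains that of another pair, then a single Markov kernel maps the first pair to the second.

**Lemma 3.** *Let $f$ be a population and $z$ a profile. Suppose that for each $g$, either $e_g(z)<e_g(f)$ or both are zero. Then some population $f'\succeq f$ is pointed at $z$.*

*Proof.* If $e_g(f)=0$, keep group $g$ unchanged, since $(0,1)$ is the only point of risk zero. Otherwise put $e=e_g(f)$, and let $K$ be the convex hull of
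$$(0,0),\quad(0,1-e/p_g),\quad z_g,\quad(e/q_g,1),\quad(1,1).$$
Follow the upper boundary of $K$ from $(0,0)$ to $(1,1)$. To each edge, with increments $(\Delta F,\Delta T)$, assign its own unit interval, on which the two new densities equal $\Delta F$ and $\Delta T$. The resulting ROC region is $K$ together with its reflection through $(\frac12,\frac12)$.

The set $K$ contains every point of the unit square with $T\ge F$ and risk at least $e$. The new region therefore contains the old one, and Blackwell's theorem supplies the kernel. The other four listed points, and all points with $T\le F$, have risk at least $e$. So $z_g$ is the unique minimizer. ∎

Now take a population $f$ and a chain with $e(z^N)\le e(f)$. Multiply each pair $(F_g^t,1-T_g^t)$ by $\sigma_t$, where $0<\sigma_0<\dots<\sigma_N<1$. Every inequality between successive risks, including the last comparison with $e(f)$, becomes strict unless both sides are zero. The value of the chain is continuous as all $\sigma_t\to1$, so it suffices to treat such strict chains.

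Applying Lemma 3 backwards gives $f^{(0)}\succeq\dots\succeq f^{(N)}\succeq f$, with $f^{(t)}$ pointed at $z^t$. Lemma 1 gives $V_R(f)\le\bar V(f^{(N)})$. Lemma 2 then gives
$$V_R(f)\ \le\ \frac{\bar V(f^{(0)})}{\prod_tM(e(z^{t-1}),z^t)}\ \le\ \frac1{B(z^0)\prod_tM(e(z^{t-1}),z^t)}.$$
If $e(f)\in\Omega$, taking the supremum over chains proves (i).

Otherwise, some group has $e_g(f)\ge\bar e:=\min(p_g,q_gP/Q)$. Consider a chain of one profile, in which group $g$ has risk $s<\bar e$ and every other group is at $(0,1)$. The left point gives $B=p_g/(P(p_g-s))$ and the top point gives $B=q_g/(Pq_g-Qs)$. One of these tends to infinity as $s\uparrow\bar e$, so $V_R(f)\le0$.

**Part (ii).** Rejecting everyone satisfies EO and earns zero on every population. It therefore suffices to consider an input $\hat f$ with $\hat e=e(\hat f)\in\Omega$. Let $z$ be its MU profile, and put $J=1/(W(\hat e)D(z))$.

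The two values of the policy (3) satisfy
$$J\Big(\varphi(z)-\frac{F_g}{J_g}\Big)\ge0,\qquad J\Big(\varphi(z)+1+\frac{1-T_g}{J_g}\Big)\le\frac{B(z)}{W(\hat e)}\le1,$$
so it is a valid policy. Its operating point on $\hat f$ is $(J\varphi(z),\,J\varphi(z)+J)$ in every group. Thus it satisfies EO and earns $JD(z)=1/W(\hat e)$.

Suppose the true population $f$ has risks $e\le\hat e$, so that $e\in\Omega$. In group $g$, the policy is a constant plus $J/J_g$ times the MU policy of $\hat f$. That MU policy earns $p_g-\hat e_g$ on $\hat f$ and at most $p_g-e_g$ on $f$. Hence
$$U_f(R^*(\hat f))\le\frac1{W(\hat e)}+\sum_gn_g\frac J{J_g}(\hat e_g-e_g)=\frac{M(e,z)}{W(\hat e)}.$$
Appending $z$ to any chain for $e$ gives a chain for $\hat e$, and multiplies its value by at least $M(e,z)$. So $W(\hat e)\ge W(e)M(e,z)$, and $U_f(R^*(\hat f))\le1/W(e)=V_{R^*}(f)$. ∎

### B.4 Proof of Theorem 3

Here $P=p$ and $Q=q$. Note that $\Phi(\nu,r)$ is nondecreasing in $\nu$. It equals $1+\nu r$ for $\nu\le1$ and $(1+r)^\nu$ for $\nu\ge1$.

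**Step 1: change of variables.** For a profile $z$, put $\rho_g=e_g(z)/(p-e_g(z))$ and
$$a_g=J_g(1+\rho_g)=\frac{p}{p-(q-p)F_g/J_g}.$$
By (9), $1\le a_g\le1+\omega\rho_g$. The lower bound is attained at the left point and the upper bound at the top point.

Let group $l$ attain $\varphi(z)$ and group $i$ attain $\chi(z)$. Then $p/D(z)=a_l=\max_ga_g$. For a risk vector $e'\le e(z)$ with ratios $\rho'$,
$$M(e',z)=1+\sum_gn_g\frac{a_l}{a_g}d_g,\qquad d_g=\frac{1+\rho_g}{1+\rho'_g}-1.\tag{10}$$
Also $pB(z)=T_l(1+\rho_l)+a_l(1-T_i)/J_i$. This equals $1+\rho_l$ if $i=l$. Using (9) when $i\ne l$, we find in both cases that
$$pB(z)\le S(\rho):=\max_{g\ne h}\,(1+\rho_g+\rho_h+\omega\rho_g\rho_h).\tag{11}$$

**Step 2: $pW(e)$ is at least the right side of (4).** Fix an ordering. Start with $g_1$ at its top point of ratio $r_{g_1}$ and all other groups at $(0,1)$. This profile has $pB=1+r_{g_1}$.

Raise the remaining ratios one group at a time. While group $g_t$ is being raised, keep it at its left point and put all earlier groups at their top points. Let $\nu=n_{g_t}(1+\omega\max_{s<t}r_{g_s})$. By (10), raising it in $m$ steps that are equal in $\log(1+\rho_{g_t})$ contributes
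$$\Big(1+\nu\big((1+r_{g_t})^{1/m}-1\big)\Big)^m.$$
This is $1+\nu r_{g_t}$ for $m=1$, and it tends to $(1+r_{g_t})^\nu$ as $m\to\infty$. So the factor $\Phi(\nu,r_{g_t})$ can be approached.

Alternatively, the first profile can already have $g_2$ at its left point of ratio $r_{g_2}$. Then
$$pB=1+r_{g_1}+(1+\omega r_{g_1})r_{g_2}=(1+r_{g_1})\,\Phi\Big(\frac{1+\omega r_{g_1}}{1+r_{g_1}},\,r_{g_2}\Big).$$
The better of the two starts gives the factor $\Phi(\nu_2,r_{g_2})$.

**Step 3: from chains to paths.** A *path* starts at a vector $\rho^0$ with $0\le\rho^0\le r$ and reaches $r$ in finitely many moves, each raising one coordinate. A move that multiplies $1+\rho_g$ by $1+d$ earns the factor
$$\Phi\Big(n_g\big(1+\omega\max_{h\ne g}\rho_h\big),\ d\Big),$$
where $\rho$ is the current position. The value of the path is $S(\rho^0)$ times the product of these factors.

Each chain yields a path whose value is at least $p$ times the chain's value. For the start, use (11). For a step of the chain, (10) gives
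$$M\le(1+n_ld_l)\prod_{g\ne l}\big(1+n_g(1+\omega\rho_l)d_g\big),$$
and the path earns at least this much by raising coordinate $l$ first and the others afterwards. Any further moves needed to reach $r$ earn factors of at least $1$.

**Step 4: each coordinate needs to move only once.** Fix the order of the moves and the values of all coordinates except $g$. Let
$$0\le w^0\le w^1\le\dots\le w^m=\log(1+r_g)$$
be the successive values of $w=\log(1+\rho_g)$. We claim that every factor in the value of the path is log-convex in $(w^0,\dots,w^m)$. Recall that sums and maxima of log-convex functions are log-convex.

- Each term in the maximum defining $S(\rho^0)$ is constant or has the form $(1-\omega)\rho_h+(1+\omega\rho_h)\exp(w^0)$.
- In a move of coordinate $g$, the coefficient $\nu$ is constant. If $w$ increases by $\Delta$, the factor is $1-\nu+\nu\exp(\Delta)$ when $\nu\le1$, and $\exp(\nu\Delta)$ when $\nu\ge1$.
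- In a move of another coordinate $h$, the quantity $d$ is constant. The coefficient $\nu$ is the maximum of a constant and $n_h(1-\omega+\omega\exp(w))$, so it is log-convex and hence convex. Both $1+\nu d$ and $(1+d)^\nu$ are therefore log-convex.

The value is thus maximized at a vertex of the simplex above, where each $w^j$ is $0$ or $\log(1+r_g)$. Apply this to each coordinate in turn. We obtain a path of no smaller value in which each coordinate either starts at $r_g$ or goes from $0$ to $r_g$ in one move. All other moves earn the factor $1$.

**Step 5: comparison with (4).** Let $I$ be the set of groups that start at $r_g$. List these first, followed by the others in the order in which they move.

- If $|I|\ge2$, put a pair in $I$ attaining $S(\rho^0)$ at the front. Then $S(\rho^0)\le\Phi(\nu_1,r_{g_1})\Phi(\nu_2,r_{g_2})$, and the other members of $I$ contribute factors of at least $1$ to (4).
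- If $|I|=1$, then $S(\rho^0)=\Phi(\nu_1,r_{g_1})$.
- If $I$ is empty, then $S(\rho^0)=1$.

In every case, a group $g_t\notin I$ moves with a coefficient of at most $\nu_t$, and so earns at most $\Phi(\nu_t,r_{g_t})$. The value of the path is therefore at most the right side of (4). Together with Steps 2–4, this proves the theorem. ∎

### B.5 Proof of Proposition 2

Put $j_g=1-e_g(f)/p_g\in[0,1]$ and $\mu=\min_gn_gp_g$. Let $c_g$ be the rate to be equalized, evaluated at $\pi_g^{\rm MU}$. If all $c_g$ are positive, set $\kappa_g=(\min_hc_h)/c_g$. Otherwise set $\kappa_g=\mathbf 1(c_g=0)$.

The policy $(\kappa_g\pi_g^{\rm MU})_g$ satisfies the criterion. Some $\kappa_g$ equals $1$, so its payoff $\sum_gn_g\kappa_gp_gj_g$ is at least $\mu\prod_gj_g$. Scale all $\kappa_g$ down by a common factor so that the payoff equals $\mu\prod_gj_g$, taking the factor to be zero if this product vanishes. This defines the rule.

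Let $\hat f$ be a degradation of $f$, with corresponding quantities $\hat j_g\le j_g$ and scaled weights $\hat\kappa_g$. If some $\hat j_g=0$, the firm earns zero. Otherwise its true payoff is at most
$$\sum_gn_g\hat\kappa_gp_gj_g\ \le\ \Big(\mu\prod_g\hat j_g\Big)\max_g\frac{j_g}{\hat j_g}\ \le\ \mu\prod_gj_g,$$
which is what it earns with unbiased data. ∎
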